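# Reconstructing K Diracs From 2K Analytic Measurements: Annihilating Filters Without Toeplitz Structure

Claude

*Autonomous unpublished manuscript*

***Abstract*—Prony's method recovers $K$ Diracs from $2K$ measurements when these are arranged in a progression. We show that for holomorphic measurements this structure can be replaced by uniqueness alone. If $2K$ such measurements determine every stream of $K$ Diracs in a complex disc, then a deterministic algorithm reconstructs every stream in a fixed smaller disc, with no assumption on signs or separation. In an exact arithmetic model, its cost is $K^{O(\log K)}$ times a polynomial in the number of digits required. The cost is polynomial if the ratio of the radii is at least a fixed power of $K$, or if a suitable $o(K)$ extra measurements are available in a larger Chebyshev space. As an application, any Strang-Fix kernel that supplies $N\ge 2K$ mixed time-frequency moments, at arbitrary frequencies and of arbitrary orders, allows reconstruction at this cost, provided the time-bandwidth product is at most a small constant times $N$. The same holds for irregular samples taken with a Gaussian kernel.**

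***Index Terms*—Finite rate of innovation, annihilating filter, Strang-Fix conditions, Chebyshev spaces.**

## I. Introduction

A STREAM of $K$ Diracs has $2K$ parameters, and the theory of Finite Rate of Innovation (FRI) asks when $2K$ measurements suffice to compute them [1], [2]. The standard answer comes from Prony's method [3]. It applies to consecutive temporal moments, to equally spaced Fourier samples, and more generally to measurements generated by the powers of one operator [4]. In each case the annihilation equations form a Toeplitz system whose entries are observed.

Béjar Haro and Vetterli [5] considered kernels that reproduce exponential polynomials. Such kernels give access to moments of orders $0,\dots,P_k$ at frequencies $\omega_0,\dots,\omega_L$. By stacking Toeplitz systems, they obtained perfect reconstruction under a rank condition when $P_k\ge K$ for all $k$, or when the frequencies are equally spaced and $L\ge K$. Their results leave out the middle of the $L$-$P$ plane. For instance, $L=P\approx\sqrt{2K}$ gives $2K$ moments, but none of their annihilation equations can be formed. The same difficulty arises with $2K$ Fourier samples at irregular frequencies.

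Other approaches require further assumptions. Convex programming succeeds for separated Diracs [6], [7] or positive amplitudes [8], [9]. The method of [10] needs neither, but draws a polynomial number of samples at random. Uniqueness and stability for irregular frequencies are studied in [11]. Iterative annihilation schemes accept general measurements [12], [13], but come without a guarantee of exact recovery. We know of no earlier method that is guaranteed to work from $2K$ general measurements in time subexponential in $K$.

This paper gives such a method. We show that a space of holomorphic functions with the uniqueness property behaves like a space of polynomials, with constants independent of its dimension. The missing Toeplitz entries can then be estimated with an error proportional to the current annihilation error, which makes the refinement of the filter a contraction. To start the iteration, it is enough to guess $O(\log K)$ power sums of the locations.

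The contributions are:

- A reconstruction algorithm for every Chebyshev space of dimension $2K$ on a complex disc, for Diracs in a smaller disc. It is quasi-polynomial in general and polynomial in two broad regimes (Theorem 1).
- Reconstruction from the minimum number of Strang-Fix moments, for arbitrary frequencies and orders, under a time-bandwidth condition that is optimal up to a constant (Theorem 3).

## II. On Annihilating Filters and Chebyshev Spaces

### A. Measurement Model

Let $x(t)=\sum_{i=0}^{K-1}a_i\delta(t-t_i)$, with complex amplitudes and with locations in the open unit disc $\mathbb D$. Write

$$X[f]=\sum_{i=0}^{K-1}a_if(t_i),\qquad p(z)=\prod_{i=0}^{K-1}(z-t_i).$$

Streams with fewer Diracs are included by allowing zero amplitudes. We observe $X$ on an $N$-dimensional space $E$ of functions holomorphic in $\mathbb D$.

The filter $p$ satisfies $X[pg]=0$ for every $g$. If $E$ consists of the polynomials of degree less than $2K$, this gives $K$ observable linear equations for $p$. In general $pg$ does not belong to $E$.

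*Definition 1: (Chebyshev space)* The space $E$ is Chebyshev on a disc if each of its nonzero elements has at most $N-1$ zeros there, counted with multiplicity.

Equivalently, for every holomorphic $h$ and every polynomial $Q$ of degree $N$ with roots in the disc, there is a unique $f\in E$ with $f\equiv h \pmod Q$. The congruence means that $(f-h)/Q$ is holomorphic. At the critical rate, this property is the same as identifiability.

*Lemma 1: (Uniqueness)* If $N<2K$, two distinct streams of at most $K$ Diracs have the same measurements. If $N=2K$, all such streams in $\mathbb D$ are determined by their measurements if and only if $E$ is Chebyshev on $\mathbb D$.

*Proof:* Differences of two streams are exactly the streams with at most $2K$ Diracs. Uniqueness therefore means that evaluations at any $2K$ distinct points are linearly independent on $E$. This is impossible for $N<2K$. For $N=2K$, it means that no nonzero element has $N$ distinct zeros.

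Assume the latter, and suppose that $f\ne0$ has $N$ zeros counted with multiplicity. No point is a common zero of $E$, so some $g\in E$ vanishes at none of these zeros. For small $\tau\neq0$, the function $f-\tau g$ has at least $N$ distinct zeros, a contradiction. ■

### B. Conventions

In a Chebyshev space, the element vanishing to order $N-1$ at the origin can be written $z^{N-1}w_*(z)$, where $w_*$ has no zeros and $w_*(0)=1$. Replacing $E$ by $E/w_*$ and $a_i$ by $a_iw_*(t_i)$ leaves the data unchanged. We call $E$ *normalized* if $z^{N-1}\in E$.

Fix $0<\rho_0<1$ and set $r_i=\rho_0+i(1-\rho_0)/5$ for $i=1,\dots,4$. In Section III, the constants $C,c>0$ depend only on $\rho_0$ and may change from line to line.

Let $\|u\|_r$ be the root mean square of $u$ on $|z|=r$, and let $\|u\|=\|u\|_{r_3}$. We split the Laurent series of $u$ on $|z|=r_3$ as $u_-+u_+$, into negative and nonnegative powers. These parts are orthogonal. If $Q$ has its roots in $|z|<r_3$, the remainder $g$ of a holomorphic function $h$ modulo $Q$ satisfies

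$$g/Q=(h/Q)_-. \tag{1}$$

We count exact arithmetic operations. A basis of $E$ is assumed accessible through integrals over circles of a basis function times a rational function or a conjugate basis function. Each such integral counts as one operation.

## III. Reconstruction at the Rate of Innovation

*Theorem 1: (Reconstruction)* Let $E$ be a normalized Chebyshev space on $\mathbb D$ of even dimension $N\ge2K$. Let $x$ have at most $K$ Diracs in $|t|\le\rho$, where $0<\rho\le\rho_0$, and let $\sum|a_i|\le1$. Suppose we are given $0<\varepsilon\le1/2$ and a linear functional $Y$ with

$$|Y[f]-X[f]|\le\varepsilon\|f\|,\qquad f\in E. \tag{2}$$

Then Algorithm 1 below deterministically computes a functional $\hat X$ such that

$$|\hat X[h]-X[h]|\le C^N\varepsilon\,\sup_{\mathbb D}|h| \tag{3}$$

for every bounded holomorphic $h$. It uses $G\cdot\mathrm{poly}(N,\log(1/\varepsilon))$ operations, where

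$$\log G\le C\log B\left(1+\frac{\log B}{\log(1/\rho)}\right),\qquad B=2+\frac{K}{N-2K+1}. \tag{4}$$

In particular:

1. $G\le(2K)^{C\log(2K)}$ in all cases, including $N=2K$.
2. $G\le(2K)^{C/\alpha}$ if $\rho\le K^{-\alpha}$ with $0<\alpha\le1$, again including $N=2K$.
3. $G\le(2K)^C$ if $N\ge2K+Ke^{-\sqrt{\log K}}$.

For noiseless data, $\varepsilon$ can be chosen freely. The bounds do not depend on the space $E$, on the separation of the Diracs, or on their smallest amplitude.

Throughout the proof, $n=N/2$ and $s=n-K$.

### A. Comparison With Polynomials

If $f$ is a polynomial of degree less than $\deg Q$, and the roots of $Q$ lie in $|z|<r_3$, then $(f/Q)_+=0$. In a Chebyshev space, after division by a suitable weight, this part is controlled by the other one.

*Lemma 2: (Dimension-free bound)* Let $E$ be a normalized Chebyshev space on $\mathbb D$. Let $Q$ be monic of degree $N$, with roots in $|z|<r_3$, and let $z_0$ be one of them. Choose $w$ with $w(0)=1$ so that $f_0=wQ/(z-z_0)$ belongs to $E$. Then $w$ has no zeros in $\mathbb D$, and

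$$C^{-N}\le|w(z)|\le C^N\qquad(|z|\le r_4). \tag{5}$$

Moreover, for every $f\in E$, the function $u=f/(wQ)$ satisfies

$$\|u_+\|\le C\|u_-\|. \tag{6}$$

*Proof:* There is a nonzero element of $E$ with the $N-1$ prescribed zeros, and it has no others. Thus $w$ exists and has no zeros.

We use a classical argument for polynomial inequalities (see [14]). For every $f\in E$,

$$\sup_{r_4\le|z|<1}|f/f_0|=\max_{|z|=r_4}|f/f_0|. \tag{7}$$

Indeed, suppose that $\beta=(f/f_0)(z_1)$ has modulus larger than the right side, with $|z_1|>r_4$. By Rouché's theorem, the nonzero function $\beta f_0-f$ has $N-1$ zeros in $|z|<r_4$. It also vanishes at $z_1$, which is impossible.

The same argument applies to the quotient $f_0/z^{N-1}$. The modulus of $Q/((z-z_0)z^{N-1})$ lies between $C^{-N}$ and $C^N$ for $r_4\le|z|<1$. Hence $S=\sup_{\mathbb D}\log|w|$ is finite, and

$$S\le CN+\max_{|z|=r_4}\log|w|.$$

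The harmonic function $S-\log|w|$ is nonnegative and equals $S$ at the origin. By Harnack's inequality, it lies between $cS$ and $CS$ on $|z|\le r_4$. Therefore $S\le CN$, and (5) follows.

For (6), note that $f/f_0=(z-z_0)u$ and that $u_+$ is holomorphic in $\mathbb D$. The Cauchy-Schwarz inequality, applied to the Laurent coefficients, gives

$$|(z-z_0)u_-|\le b:=C\|u_-\|\qquad(r_4\le|z|<1).$$

Let $A$ be the right side of (7), and let $A_+=\sup_{\mathbb D}|(z-z_0)u_+|$. By (7) and the maximum principle, $A_+\le A+b$.

The function $(z-z_0)u_+$ vanishes at $z_0$. By the Schwarz lemma, its modulus on $|z|=r_4$ is at most $\kappa A_+$, where $\kappa=(r_3+r_4)/(1+r_3r_4)<1$. Thus $A\le\kappa A_++b$, and so $A_+\le2b/(1-\kappa)$. Finally, $|u_+|\le A_+/(r_4-r_3)$ on $|z|\le r_4$, which proves (6). ■

### B. A Small Set of Initial Filters

Let $\eta>0$ be a small constant, fixed in Lemma 4. For a monic polynomial $p_0$ of degree $n$ with roots in $|z|\le\rho$, define

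$$\mathcal C(p_0)=\{q\text{ monic of degree }n:\ \|q/p_0-1\|_{r_2}\le\eta\}.$$

This is an ellipsoid in the space of coefficients. Each of its elements satisfies

$$|q/p_0-1|\le C\eta\le1/2\qquad(|z|\ge r_3), \tag{8}$$

and so has all its roots in $|z|<r_3$.

The roots of $q$ need not be close to those of $p_0$. This is why few ellipsoids are needed. Matching a logarithmic number of power sums is an idea also used in [15], [16].

*Lemma 3: (Covering)* One can construct, in $G\cdot\mathrm{poly}(N)$ operations, a list of at most $G$ polynomials $p_0$ as above, with $G$ as in (4) and with the following property. For every monic $p$ of degree $K$ with roots in $|z|\le\rho$, some $\mathcal C(p_0)$ contains a multiple $p^*$ of $p$.

*Proof:* Let $\delta>0$ be a small constant and put $\beta=\delta(s+1)$. We first construct a list of monic polynomials $\tilde p$ of degree $K$, with roots in $|z|\le\rho$, one of which satisfies

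$$|\log(\tilde p/p)|\le\beta\qquad(|z|\ge r_1). \tag{9}$$

The logarithm is taken to vanish at infinity. In this region, $\log(1-t/z)$ is bounded and Lipschitz in $t$, with constant $C$.

Put $\theta=\min\{1/2,c\beta/K\}$. Round the real and imaginary parts of each root toward zero to multiples of $\theta\rho$. There are at most $9\theta^{-2}$ grid points.

Let $m=\max\{1,\lfloor\theta^3K\rfloor\}$. From each nonzero grid point, move fewer than $m$ roots to the origin, so that the remaining multiplicity is divisible by $m$. At most $9\theta K$ roots are moved. These two operations change $\log(p/z^K)$ by at most $C\theta K$. They produce a polynomial

$$z^{K-m\ell}\prod_{i=1}^{\ell}(z-\tau_i)^m,\qquad \ell=\lfloor K/m\rfloor\le2\theta^{-3}, \tag{10}$$

where the $\tau_i$ are grid points, possibly zero or repeated.

Let $J$ be the least integer with $(\rho/r_1)^J\le\theta$. For a grid point $\tau$, let $\mathbf c(\tau)$ be the vector $((\tau/r_1)^k/k)_{k=1}^J$, with real and imaginary parts rounded to multiples of $\theta/J$. Expanding the logarithm shows that two polynomials (10) with the same sum $\sum_i\mathbf c(\tau_i)$ have logarithms within $C\theta K$ of each other.

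The sum takes at most $(CJ\theta^{-4})^{2J}$ values. We find a representative for each attainable value by adding one $\tau_i$ at a time, keeping one representative of each partial sum. Since $1/\theta\le CB$ and $J\le C(1+\log B/\log(1/\rho))$, the size and cost are as claimed. A small enough $c$ gives (9).

Now set $p_0=z^s\tilde p$ and $v=\tilde p/p$. Let $v_s$ be the expansion of $v$ at infinity, truncated after $z^{-s}$. Then $p^*=pz^sv_s$ is a monic multiple of $p$ of degree $n$, and $p^*/p_0=v_s/v$.

By (9), we have $|v-1|\le\beta e^\beta$ and $|v|\ge e^{-\beta}$ for $|z|\ge r_1$. Cauchy's estimates give, on $|z|=r_2$,

$$|p^*/p_0-1|\le C\delta(s+1)\left(e^{2\delta}r_1/r_2\right)^{s+1}.$$

For small $\delta$, this is at most $C\delta\le\eta$, uniformly in $s$. ■

### C. Refining the Filter

Fix $p_0$, and let $w$ be the weight of Lemma 2 for $Q=p_0^2$. Define the annihilation error

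$$\mathrm{res}(q)=\max_g|X[wqg]|.$$

Here and in (11), $g$ ranges over polynomials of degree less than $n$ with $\|g/p_0\|\le1$.

This error is not observed, so we estimate it using the current filter. For $q\in\mathcal C(p_0)$ and a polynomial $F$ of degree less than $N$, let $I_qF\in E$ be defined by

$$I_qF\equiv wF\pmod{qp_0}.$$

For a candidate $q'\in\mathcal C(p_0)$, put

$$\widehat{\mathrm{res}}_q(q')=\max_g\big|Y[I_q(q'g)]\big|. \tag{11}$$

This is the Euclidean norm of an affine function of the coefficients of $q'$. Reusing the previous estimate in this way is in the spirit of [12], [17].

*Lemma 4: (Contraction)* Let $\eta$ be a small enough constant, and suppose that $\mathcal C(p_0)$ contains a multiple $p^*$ of $p$. Let $q\in\mathcal C(p_0)$, and let $q^+$ minimize (11) over $\mathcal C(p_0)$ to within $\varepsilon$. Then

$$\mathrm{res}(q^+)\le\tfrac12\,\mathrm{res}(q)+C^N\varepsilon. \tag{12}$$

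*Proof:* Write $I_qF=w(F+qp_0h)$, with $h$ holomorphic. Then

$$u=\frac{I_qF}{wp_0^2}=\frac F{p_0^2}+h+\left(\frac q{p_0}-1\right)h.$$

The first term has only negative powers, and the second only nonnegative powers. By (8),

$$\|u_+\|\ge(1-C\eta)\|h\|,\qquad \|u_-\|\le\|F/p_0^2\|+C\eta\|h\|.$$

For small $\eta$, Lemma 2 therefore gives

$$\|h\|\le C\|F/p_0^2\|,\qquad \|I_qF\|\le C^N\|F/p_0^2\|. \tag{13}$$

These two bounds do not use $p^*$.

Let $g_h$ be the remainder of $p_0h$ modulo $p^*$. Since $h_-=0$, (1) gives

$$g_h/p^*=\big((p_0/p^*-1)h\big)_-.$$

Applying (8) to $p^*$, we obtain $\|g_h/p_0\|\le C\eta\|h\|$. As $p^*$ vanishes at every Dirac,

$$|X[wqp_0h]|=|X[wqg_h]|\le C\eta\,\mathrm{res}(q)\|h\|.$$

Together with (2) and (13), this yields

$$|Y[I_qF]-X[wF]|\le\big(C\eta\,\mathrm{res}(q)+C^N\varepsilon\big)\|F/p_0^2\|.$$

Take $F=q'g$ and use $|q'/p_0|\le3/2$ on $|z|=r_3$. It follows that $\widehat{\mathrm{res}}_q$ and $\mathrm{res}$ differ on $\mathcal C(p_0)$ by at most

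$$d=C\eta\,\mathrm{res}(q)+C^N\varepsilon.$$

Since $\mathrm{res}(p^*)=0$, we get $\mathrm{res}(q^+)\le2d+\varepsilon$. The constant multiplying $\eta$ does not depend on $N$, so a fixed small $\eta$ gives (12). ■

### D. The Reconstruction Algorithm

---

**Algorithm 1: (Reconstruction in a Chebyshev space).**

1. Construct the list of Lemma 3.
2. For each $p_0$ in the list, start from $q=p_0$ and apply the update $q\leftarrow q^+$ a total of $\lceil\log_2(1/\varepsilon)\rceil$ times.
3. Among the resulting filters, select the one minimizing
$$\mathrm{fit}(q)=\max\{|Y[f]|:\ f\in E,\ f\equiv0 \ (\mathrm{mod}\ q),\ \|f\|\le1\}.$$
4. Return $\hat X[h]=Y[f]$, where $f\in E$ satisfies $f\equiv h\pmod{qz^n}$.

---

*Proof of Theorem 1:* By Lemma 3, at least one run satisfies the hypothesis of Lemma 4. Its initial error is at most $C^N$, by (5) and $\sum|a_i|\le1$. Its final filter therefore has $\mathrm{res}(q)\le C^N\varepsilon$.

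For this filter, let $f\in E$ be divisible by $q$, and write $f=wqh_1$. By (5) and (8), $\|h_1\|\le C^N\|f\|$. By (1), the remainder $g$ of $h_1$ modulo $p^*$ satisfies $\|g/p_0\|\le C^N\|f\|$. Since $X[f]=X[wqg]$, we obtain

$$\mathrm{fit}(q)\le C^N\varepsilon. \tag{14}$$

The filter selected in Step 3 also satisfies (14), whichever run produced it. From now on, $q$ denotes that filter.

Let $f$ be the interpolant in Step 4. Let $f^*\in E$ interpolate $h$ modulo $qpz^s$. For either modulus $Q$, the roots lie in $|z|<r_3$, and $C^{-N}\le|Q|\le C^N$ on $|z|=r_3$. Apply Lemma 2 to $Q$, with weight $w_Q$. For the corresponding interpolant, $u_-=(h/(w_QQ))_-$. Hence

$$\|f\|+\|f^*\|\le C^N\sup_{\mathbb D}|h|.$$

Now $X[f^*]=X[h]$, and $f-f^*$ is divisible by $q$. Therefore

$$|Y[f]-X[h]|\le\mathrm{fit}(q)\,\|f-f^*\|+\varepsilon\|f^*\|,$$

which proves (3).

All interpolations are linear systems of size at most $N$. Each update is a least-squares problem over a ball. By (13), its data are bounded by $C^N$ in orthonormal coordinates, in every run. The ellipsoid method [18] solves it to accuracy $\varepsilon$ in $\mathrm{poly}(N,\log(1/\varepsilon))$ operations. This gives the total cost, and the three special cases follow from (4). ■

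*Corollary 1: (Locations and amplitudes)* In Theorem 1, let the data be noiseless and let there be exactly $K$ Diracs. Suppose that $|a_i|\ge a_{\min}>0$ and that their mutual distances are at least $\Delta\in(0,1]$. Then all parameters can be computed to accuracy $\xi\in(0,1/2]$ in

$$G\cdot\mathrm{poly}\big(N,\log(1/(\xi\Delta a_{\min}))\big) \tag{15}$$

operations.

*Proof:* Apply Prony's method to $\hat X[z^k]$ for $0\le k<2K$. The exact $K\times K$ Hankel determinant is

$$\prod_i a_i\prod_{i<l}(t_i-t_l)^2.$$

By Cramer's rule, small moment errors are amplified in the coefficients of $p$ by at most $(2K/(\Delta a_{\min}))^{CK^2}$. On a circle of radius $\xi'<\Delta/2$ around a root, $|p|\ge(\xi')^K$, so Rouché's theorem controls the roots. The amplitudes then solve a Vandermonde system whose exact determinant has modulus at least $\Delta^{K^2}$. Thus it suffices to take $\log(1/\varepsilon)$ polynomial in the arguments of (15). ■

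## IV. Application to Strang-Fix Kernels

### A. Zeros of Exponential Polynomials

Let $\chi(\lambda)=\prod_{k=1}^N(\lambda-\lambda_k)$, with repetitions allowed. Let $E_\chi$ be the space of solutions of $\chi(d/dz)f=0$.

*Theorem 2: (Chebyshev radius)* There is an absolute constant $c_0>0$ such that, if $|\lambda_k|\le\Omega$ for all $k$, then $E_\chi$ is Chebyshev on $|z|<c_0N/\Omega$.

This statement is not new. Through the Harish-Chandra–Itzykson–Zuber formula, it is equivalent to the nonvanishing assertion in Novak's preprint [19, Theorem 1.2]. We give a direct proof, which uses the following standard form of Laplace's method.

*Lemma 5: (Saddle point)* Let $\phi(\zeta)=\zeta-1-\log\zeta$, $\Gamma_-=[3/4,5/4]$ and $\Gamma_+=\{e^{j\alpha}:|\alpha|\le1/4\}$. Let $g$ be holomorphic with $|g|\le\gamma$ on $|\zeta-1|<1/2$. If $\gamma$ and $1/N$ are below suitable absolute constants, then

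$$\int_{\Gamma_\pm}e^{N(\pm\phi+g)}\,d\zeta=c_\pm N^{-1/2}e^{Ng^*}(1+\vartheta).$$

Here $c_\pm\ne0$ are constants, $|\vartheta|\le1/4$, and $g^*=O(\gamma)$ depends continuously on $g$.

*Proof:* By Cauchy's estimates and Rouché's theorem, $\Phi=\pm\phi+g$ has a unique critical point $\zeta_g=1+O(\gamma)$ near $1$. Put $g^*=\Phi(\zeta_g)$.

Translate the path by $\zeta_g-1$. The connecting pieces contribute $O(e^{-bN})$ for an absolute $b>0$. Taylor's formula gives

$$\Phi(\zeta_g+v)-g^*=\pm\phi(1+v)+O(\gamma|v|^2).$$

Along the translated path, the real part of this expression is at most $-b|v|^2$. Laplace's method, with $\Phi''(\zeta_g)=\pm1+O(\gamma)$, gives the formula with $\vartheta=O(\gamma+N^{-1/2})$. ■

*Proof of Theorem 2:* For fixed $N$, the determinant of divided differences of a fundamental system depends continuously on the nodes and the $\lambda_k$. It is nonzero when all $\lambda_k$ vanish. Compactness and scaling settle any finite range of $N$.

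We may thus take $N$ large. By scaling, it suffices to find a small absolute $\delta$ such that, when $\Omega=\delta N$, no nonzero $f\in E_\chi$ has $N$ zeros in $|z|\le\delta$. Put $\gamma=\delta+(\log N)/N$.

*Step 1: Growth.* We first prove an estimate of the kind used in [20]. Write $f(z)=\sum b_mz^m/m!$. Its Laplace transform is

$$\hat f(\lambda)=\sum_{m\ge0}b_m\lambda^{-m-1}=\psi(\lambda)/\chi(\lambda),$$

where $\psi$ is the polynomial part of $\chi\sum_{m<N}b_m\lambda^{-m-1}$.

Both $\prod(1-\lambda_ky)$ and its reciprocal are majorized coefficientwise by $(1-\Omega y)^{-N}$. Hence, for $m\ge N$,

$$|b_m|\le\sum_{l<N}|b_l|\binom{2N+m-l-1}{m-l}\Omega^{m-l}.$$

Let $A=\max_{|z|=1}|f|$, so that $|b_l|\le A\,l!$. The binomial coefficient is at most $(3m)^{m-l}/(m-l)!$, and $l!/m!\le(e/m)^{m-l}$. Summing the Taylor series gives

$$|f(z)|\le AN|z|^{N-1}e^{9\Omega|z|}\qquad(|z|\ge1). \tag{16}$$

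*Step 2: Zeros of the transform.* Let $Q$ be monic of degree $N-1$, with roots in $|z|\le\delta$. Suppose that $f/Q$ is holomorphic and has no zeros in $|z|<4$. Normalize $f=Qe^V$ with $V(0)=0$.

By (16),

$$\sup_{|z|<4}\operatorname{Re}V\le O(\gamma N)+\max_{|z|=1}\operatorname{Re}V.$$

By the Borel-Carathéodory inequality, the last term is at most $2/3$ of the left side. A second use of that inequality gives $|V|=O(\gamma N)$ on $|z|\le2$.

For $|\lambda|=N$, put $\nu=N/\lambda$. Then

$$\hat f(\lambda)=\nu\int_0^\infty e^{-N\zeta}f(\nu\zeta)\,d\zeta.$$

On $|\zeta-1|<1/2$ we have $f(\nu\zeta)=\nu^{N-1}\zeta^Ne^{Ng(\zeta)}$, where $g=O(\gamma)$ depends continuously on $\nu$.

For $\zeta\le3/4$, the modulus of $f(\nu\zeta)$ is at most $(\zeta+\delta)^{N-1}e^{O(\gamma N)}$. For $\zeta\ge5/4$, it is at most $\zeta^{N-1}e^{O(\gamma N)\zeta}$, by (16). The integral outside $\Gamma_-$ is therefore $O(e^{-(1+b)N})$, for an absolute $b>0$.

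Lemma 5 now shows that, on $|\lambda|=N$, the function $\lambda^N\hat f(\lambda)$ is a nonzero constant times the exponential of a continuous function of size $O(\gamma N)$. The same is true of $\chi(\lambda)/\lambda^N$, and hence of $\psi$. By the argument principle, $\psi$ has no zeros in $|\lambda|\le N$. The maximum principle gives

$$\log(\psi(\lambda)/\psi(0))=O(\gamma N)\qquad(|\lambda|\le N). \tag{17}$$

*Step 3: Inversion.* For $0<|z|\le4$,

$$f(z)=\frac1{2\pi j}\oint_{|\lambda|=N/|z|}e^{\lambda z}\frac{\psi(\lambda)}{\chi(\lambda)}\,d\lambda.$$

Take $|z|=4$ and substitute $\lambda=N\zeta/z$. By (17), the integrand is a nonzero constant times $e^{N(\zeta-1)}\zeta^{-N}e^{Ng(\zeta)}$, with $g=O(\gamma)$ on $1/2\le|\zeta|\le3/2$. The part of the unit circle outside $\Gamma_+$ is exponentially negligible. Lemma 5 gives $f(z)\neq0$.

Thus, if $f/Q$ has no zeros in $|z|<4$, it has none in $|z|\le4$. If $\psi$ is constant, the same argument applies directly to every $0<|z|\le4$.

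*Step 4: Continuation.* Consider the compact set of pairs $(Q,f)$, where $Q$ is as in Step 2 and $f\in E_\chi$ has unit norm and is divisible by $Q$. Call a pair *good* if $f/Q$ has no zeros in $|z|\le4$.

The good pairs form an open set. They also form a closed set, by Hurwitz's theorem and Step 3. For each $Q$, the admissible $f$ form the unit sphere of a nonzero complex vector space, which is connected. They are therefore all good or all bad.

Projecting onto $Q$ partitions the connected set of admissible polynomials into two compact sets. For $Q=z^{N-1}$, the polynomial $\psi$ is constant and $f^{(N-1)}(0)\neq0$, so the pair is good. Hence all pairs are good. A function with $N$ zeros in $|z|\le\delta$ would give a bad pair. ■

### B. Arbitrary Frequencies and Orders

Consider the setting of [5]. The Diracs lie in $[0,1)$, the sampling period is $T$, and the kernel has finite support. It satisfies the Strang-Fix conditions of order $P_k$ at distinct real frequencies $\omega_k$, for $k=0,\dots,L$. Known linear combinations of the samples then give the modulated moments [5, Section IV]

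$$\tau_m(\omega_k)=\sum_i a_i(t_i/T)^me^{-j\omega_kt_i/T},\qquad 0\le m\le P_k.$$

Denote their number and the time-bandwidth product by

$$N=\sum_{k=0}^L(P_k+1),\qquad \Omega=\frac1T\max_{k,l}|\omega_k-\omega_l|.$$

*Theorem 3: (Mixed moments)* There are absolute constants $c,C>0$ such that, if

$$N\ge2K\qquad\text{and}\qquad\Omega\le cN, \tag{18}$$

then the noiseless moments determine every stream of at most $K$ Diracs in $[0,1)$. For a stream of exactly $K$ Diracs with $\sum|a_i|\le1$, the parameters can be computed to accuracy $\xi$ at the cost (15), where:

1. $G\le(2K)^{C\log(2K)}$ in all cases.
2. $G\le(2K)^{C/\alpha}$ if also $\Omega\le NK^{-\alpha}$, with $0<\alpha\le1$.
3. $G\le(2K)^C$ if also $N\ge2K+Ke^{-\sqrt{\log K}}$.

*Proof:* If $N$ is odd, discard the highest moment at one frequency. This affects only the constants. Absorb $e^{-j\omega_0t_i/T}$ into the amplitudes. The moments then give $X$ on $E_\chi$, with exponents $-j(\omega_k-\omega_0)/T$ repeated according to the number of moments at each frequency.

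By Theorem 2, this space is Chebyshev on the disc of radius $R=\min\{c_0N/\Omega,2N\}$, where $c_0N/0=\infty$. A small $c$ ensures $R\ge2$. Uniqueness follows.

The Hermite-Genocchi formula expresses the normalizing weight $w_*(t)$ as an average of $e^{\lambda t}$ over the convex hull of the exponents. Thus $|w_*(t)|\le e^{\Omega|t|}$. Since $w_*$ has no zeros in $|t|<2$, Harnack's inequality gives $|\log|w_*(t)||\le C\Omega$ for $|t|\le1$. Normalization therefore costs $O(N)$ additional digits.

Rescale the disc to $\mathbb D$ and apply Corollary 1 with $\rho=1/R$ and $\rho_0=1/2$. The bounds follow from (4). In the second case, we use $\log R\ge c'\alpha\log K$ for an absolute $c'>0$. ■

The first condition in (18) is necessary, by the dimension count in Lemma 1. The second is optimal up to the constant for arbitrary frequency sets. Indeed, if $P_k=0$ and $\omega_k=4\pi kT$, then $\Omega=4\pi(N-1)$, and Diracs at $0$ and $1/2$ have the same moments.

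*Corollary 2: (The $L$-$P$ plane)* Let $\omega_k=\omega_0+2\pi k/M$ and $P_k=P$, with

$$(L+1)(P+1)\ge2K.$$

There are absolute constants $P_*$ and $N_*$ for which the following hold.

1. Suppose that $MT\ge1$, so that the Diracs lie within one period, and that $P\ge P_*$. Then reconstruction is possible at quasi-polynomial cost. The cost is polynomial if also $P+1\ge2\pi K^\alpha$ for a fixed $\alpha>0$.
2. Suppose that $L/(MT)<1$, as in [5, Theorem 2], and that $(L+1)(P+1)\ge N_*$. Then reconstruction is possible at polynomial cost.

*Proof:* Here $\Omega=2\pi L/(MT)$. In the first case, $\Omega/N\le2\pi/(P+1)$. In the second, $\Omega<2\pi$, which is at most $NK^{-1/2}$ for $K\ge10$, while $G$ is bounded for smaller $K$. Apply Theorem 3. ■

For large $K$, the choice $L=P=\lceil\sqrt{2K}\rceil-1$ thus allows reconstruction over a full period at polynomial cost. On the same diagonal, the conditions of [5] require at least $(K+1)^2$ moments.

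### C. Irregular Samples With a Gaussian Kernel

Theorem 1 also applies to kernels without the Strang-Fix property.

*Corollary 3: (Gaussian sampling)* Let $\varphi(t)=e^{-t^2/(2\sigma^2)}$ and let $t_i\in[0,1)$. Suppose we observe

$$y_k=\sum_ia_i\varphi(t_i-s_k)$$

at distinct real instants $s_0,\dots,s_{N-1}$. If (18) holds with $\Omega=\max_{k,l}|s_k-s_l|/\sigma^2$, then the conclusions of Theorem 3 hold for the stream with amplitudes $a_i\varphi(t_i-s_0)$.

*Proof:* The quotient $\varphi(t-s_k)/\varphi(t-s_0)$ is a known nonzero multiple of $e^{t(s_k-s_0)/\sigma^2}$. The proof of Theorem 3 applies to these real exponents. ■

## V. Conclusion

For holomorphic measurements, uniqueness from $2K$ values on a complex disc implies reconstruction at quasi-polynomial cost on every fixed smaller disc. This yields reconstruction at the rate of innovation for Strang-Fix kernels with arbitrary frequencies and orders, whenever their time-bandwidth product is a sufficiently small multiple of the number of moments.

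The result has several limits. It is stated in an exact arithmetic model, its constants are not optimized, its noise bound contains a factor $C^N$, and we report no numerical experiments. The Chebyshev property is required on a complex disc, which is stronger than requiring it on a real interval. Finally, for a fixed ratio of the radii, our polynomial bound uses $o(K)$ extra measurements. Whether polynomial cost is possible in that regime with exactly $2K$ measurements remains open.
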